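\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathtt{W}}

\begin{document}

\title{Gentle Decoding for Quantum Byzantine\\ Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver who decodes two senders in turn may damage the quantum channel output with the first measurement, and a dishonest first sender can try to provoke this. We give a short, self-contained proof of the theorem of Cai and Deppe on the random capacity region of the two-user Byzantine multiple-access classical-quantum channel (finite alphabets, finite-dimensional output, independent keys). Their formula contains the first decoder. We prove it with this decoder optimized, and show that it can fail otherwise. The proof constructs a decoder that barely disturbs any channel output, honest or not. It therefore also evaluates the formula: in either decoding order, the region is the rectangle given by the two arbitrarily varying channel capacities. For $k$ senders with at most one adversary we obtain an achievable region.
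\end{abstract}

\section{Introduction}

Devices that share a communication medium cannot always trust one another. A code for such a medium should protect those who follow the protocol from a participant who does not.

An outside jammer is modeled by the arbitrarily varying channel. Its random capacity was found in \cite{BBT} for classical outputs and in \cite{AB} for quantum outputs. One proof passes through compound channels and robustification (\cite{BBJN}), and a minimax approach to quantum jammers appears in \cite{CYB}.

The classical-quantum multiple-access channel with honest senders was solved in \cite{Win2}. There, successive decoding works because a measurement that almost surely returns the transmitted message hardly changes the state (the Tender Operator Lemma, \cite{Win}). Multiple-access channels with an outside jammer are treated in \cite{Jahn} and \cite{DWH}.

In the Byzantine model of \cite{SBDP0} and \cite{SBDP}, the jammer is one of the senders, and the receiver does not know which. With two senders and a classical output, the receiver can run two single-user decoders on the same data, so the capacity region is a rectangle (\cite{SBDP0}).

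Cai and Deppe \cite{CD} introduced the classical-quantum version. They observed that the Tender Operator Lemma gives no protection when the sender decoded first is dishonest. Their main theorem \cite[Theorem III.1]{CD} describes the two-user random capacity region as
\begin{equation}\label{eq:CD}
R_1\le \max_{p_1}\min_{p_2} I(p_1,B),\qquad
R_2\le \max_{p_2}\min_{p_1} I(p_2,E_1B),
\end{equation}
where $E_1B$ is the output after the measurement of the first code $E_1$. Their argument applies the coding theorems of \cite{AB} and \cite{DWH} to the disturbed channel. That channel is in general not memoryless, so this step needs justification. Moreover, $E_1$ must be optimized, like every other part of a code in a capacity problem: for an arbitrary reliable $E_1$ the formula can fail (Section \ref{sec:order}).

In this work we prove \eqref{eq:CD}, with $E_1$ optimized, without coding for a disturbed channel at all. Whatever words the senders choose, the output is a product state. We add an outer code and decode it softly, so that the decision depends only slightly on each block. One variance bound then shows that the measurement is gentle on \emph{every} product state. Hence $E_1$ can be deleted from \eqref{eq:CD}. In particular, the dependence on the decoding order described in \cite{CD} and in the survey \cite[Section 10.3]{CDS} concerns particular decoders, and does not affect the two-user random capacity region. We assume no coding theorem. Besides textbook facts on entropies and matrices, we use only the inequalities of Chebyshev, Efron--Stein and Hayashi--Nagaoka.

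The closest earlier idea is due to Aaronson and Rothblum \cite[Theorem 5]{AR}, who showed that differentially private processing of local measurements can be implemented gently on product states. (See \cite{COPW} for a recent treatment of measurement damage on many copies of a state.) Lemma \ref{lem:gentle} is an average-case variant of their principle, applied to the decoder of a concatenated code (\cite{For}). Lemma \ref{lem:test} adapts the classical method of decoding with the likelihood ratio of the worst averaged channel (cf.\ \cite[Chapter 12]{CK}), using sandwiched projectors as in \cite{HN}.

\section{Preliminaries}

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base $2$. We write $\mathcal{S}(B)$ for the states on $B$, $S$ for the von Neumann entropy, and $d$ for the Hamming distance. Spectral projectors of a Hermitian operator $L$ are written as $\{L\ge u\}$. The Holevo information of a channel $\mathtt{V}:X\to\mathcal{S}(B)$ with input distribution $p$ is
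\[
I(p;\mathtt{V}):=S\Bigl(\sum_x p(x)\mathtt{V}(x)\Bigr)-\sum_x p(x)S(\mathtt{V}(x)).
\]
A distribution in place of a channel input means that this input is averaged.

We quote two inequalities. First, let $0\le T_a\le\one$ for $a$ in a finite set $A$, and let $T=\sum_aT_a$. Their \emph{square-root measurement} is the POVM $F_a=T^{-1/2}T_aT^{-1/2}$, with the projector onto $\ker T$ added to one element. By the Hayashi--Nagaoka inequality \cite[Lemma 2]{HN},
\begin{equation}\label{eq:HN}
\one-F_a\le 2(\one-T_a)+4\sum_{b\ne a}T_b .
\end{equation}
Second, let $Y=(Y_1,\dots,Y_N)$ have independent coordinates, and let $Y^{(t)}$ be $Y$ with $Y_t$ independently resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that, for bounded real $f$,
\begin{equation}\label{eq:ES}
\Var f(Y)\le\frac12\sum_{t=1}^N\E\bigl(f(Y)-f(Y^{(t)})\bigr)^2 .
\end{equation}

\begin{definition}
A $k$-user Byzantine multiple-access classical-quantum channel is a map $\W:X_1\times\dots\times X_k\to\mathcal{S}(B)$, used without memory. At most one sender, whose identity the receiver does not know, may transmit an arbitrary word.
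\end{definition}

\begin{definition}
A random code $E_i$ of length $n$ for sender $i$ has a message set $M_i$ and a key $\gamma_i$, uniform on a finite set and known only to sender $i$ and the receiver. For each key it specifies codewords $x_i(m)^{\gamma_i}\in X_i^n$ and a POVM $\{D_m^{\gamma_i}:m\in M_i\}$ on $B^{\otimes n}$. Messages are uniform, and all messages and keys are independent.

For two senders, the receiver measures first for sender $1$, which applies the channel
\[
C_{E_1}^{\gamma_1}(\rho):=\sum_{m\in M_1}\sqrt{D_m^{\gamma_1}}\,\rho\,\sqrt{D_m^{\gamma_1}},
\]
and then for sender $2$. The error probabilities are
\begin{align*}
e_1&:=\max_{s\in X_2^n}\ \E_{m,\gamma_1}\tr\Bigl[\W^{\otimes n}\bigl(x_1(m)^{\gamma_1},s\bigr)(\one-D_m^{\gamma_1})\Bigr],\\
e_2&:=\E_{\gamma_1}\max_{s\in X_1^n}\ \E_{m,\gamma_2}\tr\Bigl[C_{E_1}^{\gamma_1}\Bigl(\W^{\otimes n}\bigl(s,x_2(m)^{\gamma_2}\bigr)\Bigr)(\one-D_m^{\gamma_2})\Bigr].
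\end{align*}
\end{definition}

Thus the adversary may use his own key. Honest behavior is one of his options, so $e_1$ and $e_2$ also bound the errors when nobody cheats.

\begin{definition}
A pair $(R_1,R_2)$ of non-negative numbers is achievable if, for all $\delta,\epsilon>0$ and all large $n$, there are codes with $\frac1n\log|M_i|>R_i-\delta$ and $e_i<\epsilon$ for $i=1,2$. The random capacity region is the closure of the set of achievable pairs.
\end{definition}

\section{Message Transmission with a Byzantine Sender}

\subsection{Impact of the First Decoder}\label{sec:order}

For a two-user channel put
\[
I_1:=\max_{p_1}\min_{p_2}I\bigl(p_1;\W(\cdot,p_2)\bigr),\qquad
I_2:=\max_{p_2}\min_{p_1}I\bigl(p_2;\W(p_1,\cdot)\bigr).
\]
The first bound in \eqref{eq:CD} is $I_1$. Since $C_{E_1}^{\gamma_1}$ acts on $n$ outputs jointly, the second bound, written per channel use, is
\[
J(E_1):=\frac1n\,\E_{\gamma_1}\max_{P}\min_{Q}\,I\bigl(P;C_{E_1}^{\gamma_1}\circ\W^{\otimes n}(Q,\cdot)\bigr),
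\]
where $P$ and $Q$ are distributions on $X_2^n$ and $X_1^n$. If the key only permutes the positions, as in the construction of \cite{CD}, every key gives the same value.

The following example shows why $E_1$ has to be optimized. Let $\W(x_1,x_2)=|x_1\rangle\langle x_1|\otimes|x_2\rangle\langle x_2|$ on two qubits, so that the pair $(1,1)$ is achievable. Let sender $1$ use the $2^{n-1}$ words that begin with $0$. His projective decoder reads his first qubit and continues as follows.
\begin{itemize}
\item If it finds $0$, it reads his other qubits.
\item If it finds $1$, it measures his second qubit in the basis $|\pm\rangle$. On the result ``$-$'' it also measures the first $n-2$ qubits of sender $2$ in that basis. The $2^{n-2}+1$ results of this branch are labeled by distinct messages.
\end{itemize}
This code has $e_1=0$. An input beginning with $1$ erases, with probability $1/2$, all but two bits of sender $2$, and the remaining state shows whether this happened. Hence $J(E_1)=\frac12+\frac1n$, while $e_2\ge\frac12(1-4/|M_2|)$ for every second code. The limit $\frac12$ of $J(E_1)$ is neither the capacity of sender $2$, which is $1$, nor the best rate that he can reach after this decoder, which is $0$.

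\subsection{Main Result}

We build a concatenated code. The first lemma supplies its outer decoder and is the key step. Note that part (b) assumes no relation between the state and the code.

\begin{lemma}\label{lem:gentle}
Let $\{F^t_a:a\in A\}$ be a POVM on $H_t$ for $t=1,\dots,N$. Let $r$ be a positive integer, and let the words $c(m)\in A^N$, $m\in M$, have pairwise distance at least $4r$. There is a POVM $\{D_m:m\in M\}$ on $H_1\otimes\dots\otimes H_N$ such that every product state $\rho=\rho_1\otimes\dots\otimes\rho_N$ satisfies
\begin{enumerate}
\item[(a)] $\tr(\rho D_m)\ge\Pr[d(Y,c(m))\le r]$ for all $m$, where $Y_t$ is the outcome of $F^t$ on $\rho_t$;
\item[(b)] $\sum_m\bigl\|\sqrt{D_m}\,\rho\sqrt{D_m}-\tr(\rho D_m)\,\rho\bigr\|_1\le\pi\sqrt N/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta(z)$ equal $\pi/2$ for $z\le r$, vanish for $z\ge2r$, and be linear in between. Fix a default message $m_0$, and define for $y\in A^N$
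\[
v_m(y):=\sin\theta\bigl(d(y,c(m))\bigr)\quad(m\ne m_0),\qquad
v_{m_0}(y):=\cos\Bigl(\sum_{m\ne m_0}\theta\bigl(d(y,c(m))\bigr)\Bigr).
\]
If $d(y,y')\le1$, at most one codeword is within distance $2r-1$ of $y$ or of $y'$, since two such codewords would be within $4r-1$ of each other. So $v(y)$ and $v(y')$ are non-negative unit vectors in a common coordinate plane, at an angle of at most $\pi/(2r)$. The $Y_t$ are independent, and summing \eqref{eq:ES} over $m$ gives
\[
\Delta:=1-\sum_m\bigl(\E v_m(Y)\bigr)^2=\sum_m\Var v_m(Y)\le\frac{\pi^2N}{8r^2}.
\]

With $F_y:=F^1_{y_1}\otimes\dots\otimes F^N_{y_N}$, put
\[
D_m:=\sum_yv_m(y)^2F_y,\qquad K_m:=\sum_yv_m(y)F_y .
\]
Then $\{D_m\}$ is a POVM, and $\lambda_m:=\tr(\rho D_m)=\E[v_m(Y)^2]$. If $d(y,c(m))\le r$, then $v_m(y)=1$, also for $m=m_0$. This proves (a).

We have $D_m-K_m^2=\sum_y(v_m(y)\one-K_m)F_y(v_m(y)\one-K_m)\ge0$. The square root is operator monotone, so $\sqrt{D_m}\ge K_m$. Thus both $\tr(\rho\sqrt{D_m})$ and $\sqrt{\lambda_m}$ are at least $\E v_m(Y)$. For a purification $|\psi\rangle$ of $\rho$, the unit vectors
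\[
\sum_m\sqrt{D_m}\,|\psi\rangle\otimes|m\rangle
\qquad\text{and}\qquad
\sum_m\sqrt{\lambda_m}\,|\psi\rangle\otimes|m\rangle
\]
therefore have inner product $\sum_m\sqrt{\lambda_m}\tr(\rho\sqrt{D_m})\ge1-\Delta$. The two pure states differ in trace norm by at most $2\sqrt{1-(1-\Delta)^2}\le\sqrt{8\Delta}\le\pi\sqrt N/r$. Measuring $m$ and discarding the purifying system gives (b).
\end{proof}

The second lemma supplies the inner decoder. It takes the place of the coding theorem for arbitrarily varying channels.

\begin{lemma}\label{lem:test}
Let $\mathbf{W}:X\times\Theta\to\mathcal{S}(B)$, let $p$ be a distribution on $X$, and let $R'<I_0:=\min_qI(p;\mathbf{W}(\cdot,q))$. For every $\epsilon>0$ and all large $\ell$ there are operators $0\le T_x\le\one$ on $B^{\otimes\ell}$, $x\in X^\ell$, such that for $x\sim p^{\ell}$
\[
\E\,T_x\le2^{-\ell R'}\one,\qquad
\E\tr\bigl[\mathbf{W}^{\otimes\ell}(x,s)\,T_x\bigr]\ge1-\epsilon\quad\text{for all }s\in\Theta^\ell .
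\]
\end{lemma}

\begin{proof}
We may assume that all output states are positive definite. Indeed, weak depolarizing noise preserves $R'<I_0$ by continuity, and its adjoint, being completely positive and unital, turns tests for the noisy channel into tests for $\mathbf{W}$.

Let $q$ attain $I_0$, and put $V_x:=\mathbf{W}(x,q)$ and $\sigma:=\sum_xp(x)V_x$. The derivative of the Holevo information at $q$ towards a point mass at $s\in\Theta$ is $\sum_xp(x)\tr[(\mathbf{W}(x,s)-V_x)(\log V_x-\log\sigma)]$. It is non-negative, that is,
\begin{equation}\label{eq:opt}
\sum_xp(x)\tr\bigl[\mathbf{W}(x,s)(\log V_x-\log\sigma)\bigr]\ge I_0\qquad\text{for all }s\in\Theta .
\end{equation}

Let $L:=\log\sigma^{\otimes\ell}$ and $w:=\lceil\ell^{3/4}\rceil$. For $x\in X^\ell$ and $u\in\mathbb{Z}$, let $L_x:=\log(V_{x_1}\otimes\dots\otimes V_{x_\ell})$ and
\[
\Pi_u:=\{u\le L<u+w\},\qquad
\Gamma_{x,u}:=\{L_x\ge u+\ell I_0\},\qquad
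T_x:=\frac1w\sum_{u\in\mathbb{Z}}\Pi_u\Gamma_{x,u}\Pi_u .
\]
Since $\sum_u\Pi_u=w\one$, we have $0\le T_x\le\one$. The three relations
\[
\Gamma_{x,u}\le2^{-u-\ell I_0}\,2^{L_x},\qquad \E\,2^{L_x}=2^L,\qquad \Pi_u2^L\Pi_u\le2^{u+w}\Pi_u
\]
give $\E\,T_x\le2^{w-\ell I_0}\one$. This is the first claim for large $\ell$.

Now fix $s\in\Theta^\ell$ and consider the product state $\omega:=\sum_xp^\ell(x)|x\rangle\langle x|\otimes\mathbf{W}^{\otimes\ell}(x,s)$. In this state, each of the observables $L$ and $\sum_x|x\rangle\langle x|\otimes L_x$ is a sum of $\ell$ independent bounded terms, so its variance is $O(\ell)$, uniformly in $s$. If $\mu$ is the mean of the first, the mean of the second is at least $\mu+\ell I_0$ by \eqref{eq:opt}. Take any integer $u$ with
\[
\mu-w+\ell^{2/3}\le u\le\mu-\ell^{2/3}.
\]
By Chebyshev's inequality, $\Pi_u$ and $\Gamma_u:=\sum_x|x\rangle\langle x|\otimes\Gamma_{x,u}$ each have probability at least $1-\eta$ in $\omega$, where $\eta=O(\ell^{-1/3})$. In the Hilbert--Schmidt norm,
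\[
\|\sqrt\omega-\Gamma_u\Pi_u\sqrt\omega\|_2\le\|(\one-\Gamma_u)\sqrt\omega\|_2+\|(\one-\Pi_u)\sqrt\omega\|_2\le2\sqrt\eta ,
\]
so $\tr(\omega\,\Pi_u\Gamma_u\Pi_u)\ge1-4\sqrt\eta$. There are at least $w-2\ell^{2/3}-1=(1-o(1))w$ such integers $u$, which proves the second claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\W$ be a two-user Byzantine multiple-access classical-quantum channel, and let sender $1$ be decoded first.
\begin{enumerate}
\item[(i)] There is a sequence of codes with $e_1,e_2\to0$, with $\frac1n\log|M_i|\to I_i$ for $i=1,2$, and with $J(E_1)\to I_2$.
\item[(ii)] All codes of length $n$ satisfy
\[
(1-e_1)\log|M_1|-1\le nI_1,\qquad (1-e_2)\log|M_2|-1\le nJ(E_1)\le nI_2 .
\]
\end{enumerate}
Consequently the random capacity region is
\[
0\le R_1\le I_1,\qquad 0\le R_2\le\max_{(E_1)}\ \limsup_{n\to\infty}J(E_1)=I_2 ,
\]
where the maximum is over sequences of first codes with $e_1\to0$. It is attained by a sequence of rate $I_1$.
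\end{theorem}

\begin{proof}
\emph{Direct part.} Both senders use the same construction. If $I_i=0$, sender $i$ gets one message and the trivial POVM. Otherwise fix $0<R_i<R_i'<I_i$. Fix also $0<\alpha<1/4$ and $\epsilon>0$ with $(3\epsilon)^\alpha\le1/4$. Regard the other sender's letter as the state, and choose a rational distribution $p$ on $X_i$ for which Lemma \ref{lem:test} applies with $R_i'$.

Take $\ell$ large and $|A|=\lceil2^{\ell R_i}\rceil$. Draw an inner codebook $x(a)\sim p^\ell$, independently for $a\in A$, and let $\{F_a\}$ be the square-root measurement of the tests $T_{x(a)}$. By \eqref{eq:HN} and Lemma \ref{lem:test}, for every $a$ and every input of the other sender, the expected error probability is at most
\begin{equation}\label{eq:inner}
2\epsilon+4\cdot2^{-\ell(R_i'-R_i)}\le3\epsilon .
\end{equation}

Keep $\ell$ fixed, and for large $n$ put $N=\lfloor n/\ell\rfloor$ and $r=\lceil\alpha N\rceil$. A Hamming ball of radius $4r$ in $A^N$ has at most $2^N|A|^{4r}$ points. Greedy selection (\cite{Gil}) therefore yields words $c(m)\in A^N$, $m\in M_i$, of pairwise distance at least $4r$, with
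\begin{equation}\label{eq:rate}
\frac1n\log|M_i|\ge\frac{(N-4r)\ell R_i-N}{n}\ \longrightarrow\ (1-4\alpha)R_i-\frac1\ell .
\end{equation}
The key selects $N$ independent inner codebooks $x^1,\dots,x^N$; a uniform key can do so because $p$ is rational. To send $m$, the sender transmits $x^t(c_t(m))$ in block $t$. The remaining $n-N\ell$ positions carry a fixed letter and are attached to the last block, whose POVM ignores them. The decoder is the POVM of Lemma \ref{lem:gentle}.

Fix $m$ and the other sender's word. Over the choice of the key and the inner measurements, the events $Y_t\ne c_t(m)$ are independent, and each has probability at most $3\epsilon$ by \eqref{eq:inner}. By Lemma \ref{lem:gentle}(a), the error probability on the \emph{undisturbed} output is at most $\binom Nr(3\epsilon)^r\le2^{-N}$.

For any two input words the output $\rho$ is a product state. Lemma \ref{lem:gentle}(b) thus gives $\|C_{E_1}^{\gamma_1}(\rho)-\rho\|_1\le\pi\sqrt N/r$ for every key $\gamma_1$, whether or not sender $1$ is honest. Hence
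\[
e_1\le2^{-N},\qquad e_2\le2^{-N}+\frac{\pi}{\alpha\sqrt N}.
\]
Let $R_i\uparrow I_i$, $\alpha\downarrow0$ and $\ell\to\infty$ slowly enough with $n$. By \eqref{eq:rate} we obtain one sequence of codes with vanishing errors and $\liminf\frac1n\log|M_i|\ge I_i$. The limits in (i) now follow from (ii).

\emph{Converse.} Let $P$ be a distribution on $X_2^n$, with marginals $P_t$ and average marginal $\bar p$. Let $q$ minimize $I(\bar p;\W(q,\cdot))$. For every quantum channel $C$, data processing, subadditivity and concavity give
\begin{equation}\label{eq:single}
I\bigl(P;C\circ\W^{\otimes n}(q^n,\cdot)\bigr)\le\sum_{t=1}^nI\bigl(P_t;\W(q,\cdot)\bigr)\le nI\bigl(\bar p;\W(q,\cdot)\bigr)\le nI_2 .
\end{equation}
So $J(E_1)\le I_2$.

Now let $P$ be the distribution of the codeword of sender $2$, over his message $m_2$ and key $\gamma_2$. Let sender $1$ draw his word from a distribution $Q_{\gamma_1}$ that minimizes $I(P;C_{E_1}^{\gamma_1}\circ\W^{\otimes n}(Q,\cdot))$. Given $\gamma_1$, the system $B'$ left by the first measurement depends on $(m_2,\gamma_2)$ only through the codeword. By Fano's inequality and data processing,
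\begin{equation}\label{eq:fano}
(1-e_2)\log|M_2|-1\le I(m_2\gamma_2;B'\mid\gamma_1)
=\E_{\gamma_1}I\bigl(P;C_{E_1}^{\gamma_1}\circ\W^{\otimes n}(Q_{\gamma_1},\cdot)\bigr)\le nJ(E_1).
\end{equation}
For sender $1$, exchange the roles, let $B'$ be the undisturbed output, and use the attack $q^n$ of \eqref{eq:single}. The first step of \eqref{eq:fano}, followed by \eqref{eq:single} with $C$ the identity, gives $(1-e_1)\log|M_1|-1\le nI_1$.
\end{proof}

\begin{remark}
The first code in \cite{CD} consists of the permutations of one deterministic code. Ours can be put in this form by the usual robustification argument (cf.\ \cite{BBJN}). For a fixed key, average the error of sender $1$ over his messages and over all permutations of the adversary's word. The result depends only on the type of that word, so for some key it is at most $(n+1)^{|X_2|}2^{-N}$ for all words. Fix this key, and use a random permutation as the new key. A permuted output is still a product state, so the bound on $e_2$ is unchanged.
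\end{remark}

The same two lemmas handle $k$ senders. As in \cite{CD}, the POVM for sender $i$ may now use the outcomes and keys of the earlier stages. An error occurs if some honest message is decoded wrongly, and the adversary again knows only his own key.

\begin{theorem}\label{thm:k}
Let $\W$ be a $k$-user Byzantine multiple-access classical-quantum channel, $k\ge2$, with at most one adversary and decoding order $1,\dots,k$. For any input distributions $p_1,\dots,p_k$, the random capacity region contains all tuples with
\[
0\le R_i\le\min_{j\ne i}\ \min_q\ I\bigl(X_i;B\mid X_h:h<i,\ h\ne j\bigr),\qquad i=1,\dots,k .
\]
Here the inputs are independent, with $X_j\sim q$ and $X_h\sim p_h$ for $h\ne j$.
\end{theorem}

\begin{proof}
By continuity we may take the $p_h$ rational and assume that, for each positive $R_i$, some $R_i'>R_i$ lies strictly below the bound. Use the encoders above, with distributions $p_i$ and a small $\epsilon>0$. A sender of rate $0$ has $|A|=1$ and a trivial POVM.

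For $j\ne i$, apply Lemma \ref{lem:test} to the channel with input $x_i$, state $x_j$, and output consisting of $B$ and the classical register $z=(x_h)_{h<i,\,h\ne j}$, where all $x_h$ with $h\ne i,j$ are drawn from $p_h$. Let $T^j_{x|z}$ be the diagonal blocks of the resulting tests with respect to the classical registers. Then $\E_xT^j_{x|z}\le2^{-\ell R_i'}\one$ for every $z$. For every word of sender $j$, the test with the true $x$ and $z$ accepts with average probability at least $1-\epsilon$.

At stage $i$ the receiver re-encodes his earlier estimates. In each block this gives a guess $\hat z_j$ of $z$ for every $j\ne i$. He combines the tests by a smooth threshold on their sum (cf.\ \cite{HLM}):
\[
G_x:=\sum_{j\ne i}T^j_{x|\hat z_j},\qquad T_x:=G_x(G_x+\epsilon\one)^{-1}.
\]
Clearly $0\le T_x\le\one$. Since $g\mapsto g/(g+\epsilon)$ is operator monotone,
\begin{equation}\label{eq:or}
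(1+\epsilon)^{-1}\,T^j_{x|\hat z_j}\le T_x\le G_x/\epsilon\qquad\text{for all }j\ne i .
\end{equation}
He forms the square-root measurement in each block and applies the POVM of Lemma \ref{lem:gentle}.

Fix the adversary $j$, his key, his word, and the honest messages. Apply Lemma \ref{lem:gentle}(b) at each stage, for fixed keys. It shows that the joint law of the outcomes is within $k\pi\sqrt N/r$ of their law in the experiment where every stage receives a fresh copy of the output. We analyze that experiment.

Let $i\ne j$, and let $\mathcal{H}$ be the event that all earlier honest messages are decoded correctly. Consider block $t$, and put $a=c_t(m_i)$. On $\mathcal{H}$ the guess $\hat z_j$ is right. By the lower bound in \eqref{eq:or}, the first term of \eqref{eq:HN} contributes at most $4\epsilon$ to $\Pr[\mathcal{H},\,Y_t\ne a]$. For $b\ne a$, the word $x^t(b)$ is neither transmitted nor used at an earlier stage, so it is independent of the output and of all the guesses. The upper bound in \eqref{eq:or} then gives, for large $\ell$,
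\[
\Pr[\mathcal{H},\,Y_t\ne a]\le4\epsilon+\frac{4k}{\epsilon}\,2^{-\ell(R_i'-R_i)}\le5\epsilon .
\]
By Markov's inequality and Lemma \ref{lem:gentle}(a), sender $i$ is the first honest sender to be decoded wrongly with probability at most $5\epsilon/\alpha$. The true error probability is therefore at most $5k\epsilon/\alpha+k\pi/(\alpha\sqrt N)$. If nobody cheats, two choices of $j$ cover all messages, and twice this bound applies. Choose $\alpha$, then $\epsilon$, then $\ell$, then $n$, and use \eqref{eq:rate}.
\end{proof}

For each fixed choice of input distributions, these are the informations in \cite[Theorems III.2 and III.3]{CD} with the measurement channels removed. By data processing, the removal cannot lower them. We claim no converse for $k\ge3$, and separate bounds $R_i\le c_i(\W)$ cannot describe the region in general. For example, take three binary inputs and the classical output $(x_1\oplus x_2x_3,\ x_2\oplus x_1x_3)$. Both $(1,0,0)$ and $(0,1,0)$ are achieved by letting the idle honest senders transmit $0$. But a dishonest sender $3$ who always transmits $1$ forces $R_1+R_2\le1$.

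We return to two senders. In \cite[Corollary III.5]{CD} the rectangle is obtained under two non-symmetrizability assumptions. For random codes neither is needed.

\begin{corollary}
Every two-user Byzantine multiple-access classical-quantum channel has random capacity region $[0,I_1]\times[0,I_2]$ in either decoding order. Allowing an arbitrary joint measurement that depends on both keys does not enlarge the region.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to each order. The converse for the sender decoded first uses only the undisturbed output and an attack independent of the keys. It therefore applies to both senders under any measurement.
\end{proof}

\section{Conclusion and Future Directions}

Soft decoding of an outer code makes the first measurement gentle on every possible channel output, at a vanishing cost in rate. This proves the two-user theorem of \cite{CD}, with the first decoder optimized, and identifies its region as the same kind of rectangle as in the classical case.

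Two questions are not addressed here. One is the exact region for three or more senders, which classically involves sum-rate constraints (\cite{SBDP0}, \cite{SBDP}). The other concerns senders with quantum inputs. There an adversary can entangle the blocks, and Lemma \ref{lem:gentle} no longer applies.

\end{document}
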